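# ASYMPTOTIC TRANSITION PROBABILITIES FOR METROPOLIS-HASTINGS SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Tierney asked what form the error $P^n(x,A)-\Pi(A)$ takes for samplers whose transition operator is not Hilbert-Schmidt. We answer this in two settings.

In the first, the accepted moves form a compact operator with a locally Lipschitz kernel, and the rejection probability has a single nondegenerate maximum $r<1$ in $\mathbb R^d$. For $d\ge3$ the classification is complete: either an eigenvalue dominates, or the error is $r^n$ times $n^{-d/2}$, $n^{-1/2}$ ($d=3$) or $1/\log n$ ($d=4$). For $d\le2$, apart from borderline cases, either an eigenvalue dominates or the factor is $1/(n\log^2n)$ ($d=2$) or a power of $n$ that varies continuously with the kink in the acceptance rule ($d=1$).

The second setting is an arbitrary ergodic reversible chain with no spectral gap. If its rate satisfies a mild regularity condition, then $P^n(x,A)=\Pi(A)(1+\epsilon_n)+o(\epsilon_n)$ on sets of probability arbitrarily close to one, and $\epsilon_n$ is also asymptotic to the total variation distance. A weaker error bound holds without regularity. Under a local Poincaré inequality and conditions on the holding times, $\epsilon_n$ is asymptotic to the probability of $n$ consecutive rejections. This gives the exact rate, constant included, of pseudo-marginal samplers with a geometrically ergodic marginal chain and lognormal or state-independent regularly varying weights.

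## 1. Introduction

Suppose a distribution $\Pi$ on $(E,\mathcal E)$ is simulated by a Metropolis-Hastings algorithm with proposal kernel $q$ and Hastings ratio $\varrho$. The transition kernel is

$$P(x,dy)=\lambda(x)\delta_x(dy)+K(x,dy),\qquad K(x,dy)=\min\{1,\varrho(x,y)\}\,q(x,dy), \tag{1}$$

where $\lambda(x)$ is the rejection probability. Throughout, $\mathcal E$ is countably generated, and $P$ is reversible and ergodic: $\|P^n(x,\cdot)-\Pi\|\to0$ for $\Pi$-almost every $x$, where $\|\mu\|=\sup_A|\mu(A)|$. Let $L_0^2$ be the mean-zero subspace of $L^2(\Pi)$, and let $\rho$ be the norm of $P$ on $L^2_0$. The chain is geometrically ergodic exactly when $\rho<1$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

Building on Liu (1996), Smith and Tierney (1996) computed $P^n$ exactly for the independence sampler. They compared the result with the approximation

$$P^n(x,A)=\Pi(A)+a_2\lambda_2^n+o(\lambda_2^n), \tag{2}$$

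on which the convergence diagnostic of Garren and Smith (2000) rests. This approximation suits Hilbert-Schmidt operators, but rejections usually destroy that property. In their example the error was instead proportional to $\Pi(A)\lambda_2^n/n$. They asked what should replace (2) in general, and suggested Laplace's method, applied to integrals such as

$$u_n=\int\lambda(x)^n\,\Pi(dx). \tag{3}$$

In Section 2 we answer this for smooth samplers whose rejection probability has a single nondegenerate maximum, apart from borderline cases in dimensions one and two. Laplace's method turns out to be right in some cases and wrong in others. Section 3 treats reversible chains with $\rho=1$, where the error has a universal form whenever the rate is not too irregular. Section 4 gives conditions under which that error is (3). Section 5 contains two examples and the consequences for diagnostics.

We write $\bar f=f-\int f\,d\Pi$ and $a_t=a_{\lceil t\rceil}$ for a sequence $a_n$. The letter $C$ denotes constants that may change from line to line.

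## 2. The geometric case

Let $E\subset\mathbb R^d$ contain a small closed ball $\Omega$ about the origin, and let $K(x,dy)=k(x,y)\Pi(dy)$ with $k$ symmetric. Put $k_x=k(x,\cdot)$, $r=\sup\lambda$, $V=r-\lambda$ and

$$k^0(x,y)=k(x,y)-k(x,0)-k(0,y)+k(0,0).$$

We assume the following.

**(G1)** $K$ is a compact operator on $L^2(\Pi)$.

**(G2)** $0<r<1$, $V$ is bounded away from zero outside each neighbourhood of the origin, and $V(x)=|x|^2+O(|x|^3)$. On $\Omega$, $\Pi$ has a positive Lipschitz density $\pi$.

**(G3)** Each $k_x$ is in $L^2(\Pi)$ and is Lipschitz on $\Omega$. Also $k$ is Lipschitz on $\Omega^2$, and $x\mapsto k_x$ is Lipschitz from $\Omega$ to $L^2(\Pi)$.

**(G4)** If $d=1$, there is $\gamma>0$ such that, on $\Omega^2$,
$$k^0(x,y)=\frac{\gamma}{\pi(0)}\min(|x|,|y|)1_{\{xy>0\}}+O(|xy|).$$

An affine change of coordinates puts a smooth nondegenerate interior maximum of $\lambda$ in the form (G2). If $E$ is compact and $\pi$, $q$ are smooth and positive on it, then $k(x,y)=\min\{q(x,y)/\pi(y),\,q(y,x)/\pi(x)\}$ satisfies (G1) and (G3). For $d=1$, suppose that

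$$\gamma=\frac{2q(0,0)}{|\lambda''(0)|}\left|\frac{\partial}{\partial y}\log\varrho(0,y)\right|_{y=0} \tag{4}$$

is not zero. Near the origin, $k$ is then a smooth function minus $|x-y|$ times a smooth function, and (G4) holds with this $\gamma$.

Write $\|\phi\|_V^2=\int V\phi^2d\Pi$. Call the chain *subcritical* if, for some $c>0$,

$$\langle\phi,(r-P)\phi\rangle\ge c\,\|\phi\|_V^2\qquad\text{for all }\phi\in L_0^2. \tag{5}$$

**Theorem 1.** Assume (G1)–(G4). Let $x\ne0$, and let $A$ be at a positive distance from the origin.

(a) If $\rho$ or $-\rho$ is an eigenvalue of $P$ on $L_0^2$, then
$$P^n(x,A)=\Pi(A)+\rho^n\{c(x,A)+(-1)^nc'(x,A)+o(1)\}.$$
This case occurs whenever $\rho>r$. If $d=1$ and $\gamma>1/4$, there are infinitely many eigenvalues above $r$.

(b) Otherwise $\rho=r$, and if $d\ge5$ the chain is subcritical. If $d\le2$, assume that it is subcritical, which for $d=1$ forces $\gamma<1/4$. Then

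$$P^n(x,A)=\Pi(A)+r^n\ell_n\{c(x,A)+o(1)\}, \tag{6}$$

where $c$ is not identically zero and

$$\ell_n=\begin{cases}n^{-1-\nu},\ \ \nu=\sqrt{1/4-\gamma}, & d=1,\\ 1/(n\log^2n), & d=2,\\ n^{-d/2}, & d\ge3,\text{ subcritical},\\ n^{-1/2}, & d=3,\text{ not subcritical},\\ 1/\log n, & d=4,\text{ not subcritical}.\end{cases}$$

Since $u_n\sim Cr^nn^{-d/2}$, Laplace's method gives the right order in the third line only.

We begin the proof with some estimates. Let $K^0$ be the operator with kernel $k^0$. By (G3), $|k^0(x,y)|\le C\min(|x|,|y|)$ on $\Omega^2$ and $\|k^0(x,\cdot)\|_2\le C|x|$ on $\Omega$. The Cauchy-Schwarz inequality then gives

$$\|K^0\phi\|_2\le C\|\phi\|_V,\qquad|K^0\phi(x)|\le C|x|^{1/2}\|\phi\|_V\quad(x\in\Omega), \tag{7}$$

with $|x|$ in place of $|x|^{1/2}$ when $d\ge3$.

The kernel of $V^{-1/2}K^0V^{-1/2}$ is $O(1/\max(|x|,|y|))$ on $\Omega^2$, and is square integrable on $\Omega\times\Omega^c$. This operator is therefore bounded, by Hardy's inequality when $d=1$, and it is compact when $d\ge2$. Hence the form

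$$\mathcal H(\phi)=\|\phi\|_V^2-\langle\phi,K^0\phi\rangle$$

is continuous on $L^2(V\Pi)$. On $L^2_0$ it is the form of $H=r-P$. Let $\mathcal D$ be the closure of $L_0^2$ in $L^2(V\Pi)$. This is the whole space if $d\le2$, since $\int V^{-1}d\Pi=\infty$, and it consists of the mean-zero elements if $d\ge3$.

For $d=1$, take $\Phi\in C_c^\infty(0,\infty)$ and $\phi=-\pi^{-1}\frac{d}{dx}\Phi(x/\varepsilon)$. By (G4), as $\varepsilon\to0$,

$$\pi(0)\|\phi\|_V^2/\varepsilon\to\int x^2\Phi'^2,\qquad\pi(0)\mathcal H(\phi)/\varepsilon\to\int x^2\Phi'^2-\gamma\int\Phi^2.$$

The constant in Hardy's inequality $\int x^2\Phi'^2\ge\frac14\int\Phi^2$ is sharp, so (5) forces $\gamma<1/4$. If $\gamma>1/4$, disjointly supported dilates of a suitable $\Phi$ give subspaces of arbitrarily large dimension on which $\mathcal H$ is negative definite.

Fix $\eta=3/4$ if $d\ge2$, and $\eta\in(\frac12+\nu,1)$ if $d=1$. Write $f^0=f-f(0)$, and let $\mathcal B$ be the Banach space with norm
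$$\|f\|_{\mathcal B}=\|f\|_2+\sup_\Omega|f^0(x)|/|x|^\eta.$$

**Lemma 1.** In case (b), the chain is subcritical if $d\ge5$. Write $\ell_n=n^{-\alpha}l(n)$ with $l$ slowly varying. There are an integer $j>\alpha$ and a continuous nonnegative quadratic form $\Lambda$ on $\mathcal B$ such that

$$\langle\bar f,(H+s)^{-j}\bar f\rangle=\{\Lambda(f)+o(1)\}\,s^{\alpha-j}\,l(1/s)\qquad\text{as }s\downarrow0.$$

Moreover $\Lambda(f)>0$ for some $f$ with $f^0=O(|x|)$.

*Proof of Lemma 1.* Here $H\ge0$. Put $\phi_s=(H+s)^{-1}\bar f$, $D=(V+s)^{-1}$ and $U_i=\int D^id\Pi$. For $\phi\in L_0^2$ the function $K\phi-K^0\phi$ is constant, so there is a number $c_s$ with

$$(V+s)\phi_s=c_s+f^0+K^0\phi_s,\qquad\int\phi_s\,d\Pi=0. \tag{8}$$

Let $F(s)=\langle f^0,\phi_s\rangle=\mathcal H(\phi_s)+s\|\phi_s\|_2^2$, and note that $|\langle f^0,\phi\rangle|\le C\|f\|_{\mathcal B}\|\phi\|_V$.

Suppose first that the chain is subcritical. Then $F(s)\le C\|f\|_{\mathcal B}^2$, so the spectral measure of $\bar f$ for $H$ integrates $1/t$. It follows that $\phi_s$ is Cauchy for $\mathcal H$. It therefore converges in $\|\cdot\|_V$ to the unique $\phi_0\in\mathcal D$ with $\mathcal H(\phi_0,\cdot)=\langle f^0,\cdot\rangle$. The bounds that follow are uniform over $\|f\|_{\mathcal B}\le1$.

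If $d\ge2$, then $|x|^{1/2}/V$ is integrable on $\Omega$, so (7) and (8) give

$$c_sU_1\to L(f)=-\int\frac{f^0+K^0\phi_0}{V}\,d\Pi. \tag{9}$$

*Dimension two.* We have $U_1\sim C\log(1/s)$, $U_2\sim C/s$ and $\|\phi_s-c_sD\|_2^2=O(s^{-1/2})$. Thus $\|\phi_s\|_2^2=\{CL(f)^2+o(1)\}/\{s\log^2(1/s)\}$, which is the assertion with $j=2$.

*Dimension at least three.* Now $U_1$ is bounded. Let $R=(r+s-P+\Pi)^{-1}$ on $L^2(\Pi)$, and let $O_*(b)$ denote a function $g$ with $\sup_\Omega|g|+\|g\|_2\le Cb$. By (8) and (9), $R\bar f=D\psi_s$, where $\psi_s=c_s+O(|x|^{1/2})$ on $\Omega$. More generally, $Rg=D\,O_*(\|g\|_{\mathcal B})$ for $g\in\mathcal B$.

By (G3), $\|(K-\Pi)g\|_{\mathcal B}\le C(\int_\Omega|g|\,d\Pi+\|g1_{\Omega^c}\|_2)$. Also $U_{i+1}\le Cb_i$, where $b_i=s^{-(i-d/2+9/8)_+}$, and $b_ib_{i'}\le b_{i+i'}$ for $s\le 1$. The identity $R=D+R(K-\Pi)D$ therefore yields, by induction on $m$,

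$$R^m\bar f=D^m\psi_s+\sum_{i=1}^{m-1}D^i\,O_*(b_{m-i}).$$

Taking the inner product with $D\psi_s$ when $m=d$ gives

$$\langle\bar f,R^{d+1}\bar f\rangle=\int\psi_s^2D^{d+1}d\Pi+O\Big(\sum_{i=1}^{d-1}b_ib_{d-i}\Big).$$

The first term is $\{CL(f)^2+o(1)\}s^{-d/2-1}$. The second is $O(s^{-9/4}+s^{-d/2-1/8})$, which is of smaller order. This is the assertion with $j=d+1$.

*Dimension one.* Put $\langle x\rangle=(x^2+s)^{1/2}$ and

$$\psi_s(x)=c_s+\frac{\gamma}{\pi(0)}\int\min(|x|,|y|)1_{\{xy>0\}}\phi_s(y)\,\Pi(dy).$$

By (G4) and (8), $(V+s)\phi_s=\psi_s+O(|x|^\eta)$ on $\Omega$. Since $\phi_s$ has mean zero, $\psi_s'$ has no jump at the origin, and $\psi_s''=-\gamma\pi\phi_s/\pi(0)$.

From $\int(V+s)\phi_s^2\,d\Pi\le C$ and (7) we get $c_s^2U_1=O(\log(1/s))$, while $U_1\sim Cs^{-1/2}$. Thus $c_s\to0$, and $\psi_s$ converges boundedly on $\Omega$. It follows that

$$\psi_s''+\gamma\psi_s/\langle x\rangle^2=O(\langle x\rangle^{\eta-2})\qquad\text{on }\Omega. \tag{10}$$

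The equation $y''+\gamma y/(1+x^2)=0$ has a regular singular point at infinity, with exponents $\frac12\pm\nu$. Its even solution $y_1$ and its odd solution $y_2$ both grow like $|x|^{1/2+\nu}$. For otherwise $z=y_i'$ would be $O(|x|^{-1/2-\nu})$ and would satisfy $\int(1+x^2)z'^2=\gamma\int z^2$, contradicting Hardy's inequality. Normalize so that $y_i\sim x^{1/2+\nu}$ as $x\to+\infty$.

The variation-of-constants kernel for (10) is $O(\langle x\rangle^{1/2+\nu}\langle x'\rangle^{1/2-\nu})$ for $x'$ between $0$ and $x$. Since $\eta>\frac12+\nu$, we obtain

$$\psi_s(x)=s^{1/4+\nu/2}\{a_sy_1(x/\sqrt s)+b_sy_2(x/\sqrt s)\}+O(\langle x\rangle^\eta).$$

Evaluate this at $\pm x$ for fixed $x>0$. We find that $a_s$ and $b_s$ are bounded, and that their oscillation as $s\to0$ is $O(x^{\eta-1/2-\nu})$. As $x$ is arbitrary, they converge to limits $a(f)$ and $b(f)$, with

$$V\phi_0(\pm x)=(a\pm b)x^{1/2+\nu}+O(x^\eta).$$

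Substituting $x=\sqrt s\,x'$ in the integral for $\|\phi_s\|_2^2$ now gives

$$\|\phi_s\|_2^2=\pi(0)s^{\nu-1}\left\{\int\frac{a^2y_1^2+b^2y_2^2}{(1+x^2)^2}\,dx+o(1)\right\},$$

which is the assertion with $j=2$.

*The form is not zero.* If $\phi\in\mathcal D$ and $f=V\phi-K^0\phi$ lies in $\mathcal B$, then $\phi_0=\phi$.

- For $d\ge3$, take $\phi=V^{-1}-\int V^{-1}d\Pi$. Then $L(f)=\int V^{-1}d\Pi$.
- For $d=2$, take $\phi=1$. Then $L(f)=-1$.
- For $d=1$, take $\phi=x^{\nu-3/2}$ on the positive half of $\Omega$, and zero elsewhere. Because $\gamma=\frac14-\nu^2$, the terms in $x^{1/2+\nu}$ cancel in $f$, and $a=b=\frac12$.

In each case $f^0=O(|x|)$.

*Chains that are not subcritical.* Here $d\ge3$. By compactness, $\mathcal H$ has a nonzero null space in $\mathcal D$ and is coercive on its orthogonal complement. A null vector $\chi$ satisfies $V\chi=c+K^0\chi=c+O(|x|)$ for some constant $c$. If $c=0$ or $d\ge5$, then $\chi\in L^2_0$ and $r$ is an eigenvalue, which is excluded. So $d$ is 3 or 4, and the null space is spanned by a single $\chi$ with $c=1$.

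Put $L(f)=\int f\chi\,d\Pi$, which is nonzero for the indicator of some set away from the origin. Write $\phi_s=t_s\chi+\chi_s$, where $\|\chi_s\|_V^2\le CF(s)$. Then $F=t_sL(f)+O(\sqrt F)$, so $F$ is bounded if $L(f)=0$.

Suppose $L(f)\ne0$. Then $F=O(1+|t_s|)$, and (8) gives $c_s=t_s+o(|t_s|)+O(1+\sqrt F)$. Multiplying (8) by $\chi$ and integrating,

$$L(f)=s\int\chi\phi_s\,d\Pi=sW\{t_s+o(|t_s|)+O(1+\sqrt F)\},\qquad W=\int\frac DV\,d\Pi.$$

Here $W\sim Cs^{-1/2}$ for $d=3$, and $W\sim C\log(1/s)$ for $d=4$. Hence $|t_s|\to\infty$ and $F(s)\sim L(f)^2/(sW)$. This is the assertion with $j=1$, and completes the proof of Lemma 1.

*Proof of Theorem 1.* By (G1) and Weyl's theorem, the essential spectrum of $P$ is the essential range of $\lambda$. It lies in $[0,r]$ and contains $r$. This gives the claims about $\rho$ and, with the test functions above, the claim for $\gamma>1/4$.

Decomposing at the first acceptance, with $g=1_A$,

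$$P^n(x,A)-\Pi(A)=\lambda(x)^n\bar g(x)+\sum_{i<n}\lambda(x)^i\langle k_x,P^{n-1-i}\bar g\rangle. \tag{11}$$

Since $\lambda(x)<r\le\rho$, part (a) follows from the spectral theorem.

In case (b), the negative spectrum is bounded away from $-r$. The quantity in Lemma 1 is the Laplace transform of $\tau^{j-1}\langle\bar f,e^{-\tau H}\bar f\rangle/\Gamma(j)$, and the inner product is monotone in $\tau$. Karamata's Tauberian theorem and the monotone density theorem (Bingham, Goldie and Teugels, 1987, Section 1.7) give
$$\langle\bar f,e^{-\tau H}\bar f\rangle=\{C\Lambda(f)+o(1)\}\tau^{-\alpha}l(\tau).$$
Now $(1-t/r)^n\sim e^{-nt/r}$ uniformly for $t\le n^{-2/3}$, and larger $t$ contribute less than any power of $n$. By polarization,

$$\langle\bar f,P^n\bar g\rangle=r^n\ell_n\{C\Lambda(f,g)+o(1)\},\qquad f,g\in\mathcal B.$$

Inserting this in (11) proves (6), with $c(x,A)=C\Lambda(k_x,1_A)/V(x)$.

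Finally, a function that is $O(|x|)$ can be approximated in $\mathcal B$ by linear combinations of indicators of sets $A$ that lie away from the origin and on which $\|k_x\|_{\mathcal B}$ is bounded. So $\Lambda(1_A)>0$ for one such $A$. By the uniform boundedness principle, (6) may be integrated over $x\in A$. This gives $\int_Ac(x,A)\Pi(dx)=C\Lambda(1_A)>0$, and completes the proof of Theorem 1.

That the largest rejection probability bounds the rate from below is well known (Atchadé and Perron, 2007; Brown and Jones, 2022). Wang (2022) showed that it is the exact rate of the independence sampler. Chepelianskii et al. (2023) studied the passage from (a) to (b) by methods of statistical physics.

The operator $\lambda+K$ is a model of the kind introduced by Friedrichs (1948). The resolvent method and the notion of subcriticality come from the theory of Schrödinger operators, where the rates for $d\ge2$ are familiar (Jensen and Kato, 1979; Murata, 1984). In Fourier variables, the kink in (1) is an inverse-square potential, which explains the threshold $1/4$.

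Theorem 1 does not cover $\gamma=0$, or chains in case (b) with $d\le2$ that are not subcritical.

## 3. The subgeometric case

In this section $P$ is any ergodic reversible kernel with $\rho=1$. For the stationary chain, put

$$\epsilon_n=\sup_{A,B}|\Pr\{X_0\in A,X_n\in B\}-\Pi(A)\Pi(B)|,\qquad h_n(B)=\Pr\{X_0,\dots,X_n\notin B\}.$$

Also let $d_n(x)=\|P^n(x,\cdot)-\Pi\|$ and $\beta_n=\int d_n\,d\Pi$. Call a positive nonincreasing sequence $a_n$ *regular* if it satisfies either of the following.

**(R1)** $a_n=O(a_{2n})$.

**(R2)** $C^{-1}\exp(-Cn^b)\le a_n\le Cn^{-2b}$ for some $0<b<1/2$.

Any sequence lying between two negative powers of $n$ is regular, so regularity can be checked from crude bounds.

**Theorem 2.** There are sets $E_1\subset E_2\subset\cdots$ with $\Pi(E_k)\to1$ such that, for each $k$ and each $0<\theta<1$,

$$P^n(x,A)=\Pi(A)(1+\epsilon_n)+o(\epsilon_{\theta n}),\qquad d_n(x)=\epsilon_n+o(\epsilon_{\theta n}), \tag{12}$$

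uniformly in $x\in E_k$ and $A\subset E_k$. For each $B\subset E_k$ with $\Pi(B)>0$,

$$\beta_n=2\epsilon_n+o(\epsilon_{\theta n}),\qquad h_n(B)=\epsilon_n+o(\epsilon_{\theta n}). \tag{13}$$

If $\epsilon_n$ is regular, or one of these sequences $d_n(x)$ or $h_n(B)$ is regular, then (12) and (13) hold with $\theta=1$.

We use the splitting technique of Nummelin (1978), in a form that preserves reversibility. Every set of positive probability contains a set $D$ with $\Pi(D)>0$ on which $P^l(x,\cdot)\ge\mu_0$, for some $l$ and some nonzero measure $\mu_0$ (Meyn and Tweedie, 1993, Theorem 5.2.2). Let $\psi=d\mu_0/d\Pi$. Reversibility gives $P^l1_A\ge\Pi(A)\psi$ for $A\subset D$, and hence

$$\langle1_A,P^{2l}1_B\rangle\ge\Pi(A)\Pi(B)\|\psi\|_2^2,\qquad A,B\subset D.$$

Put $m=2l$, $S=P^m$ and $\xi_n=\Pi(\cdot\mid D)S^{n-1}$. After deleting a null set from $D$, we can choose $\sigma=c1_D$, with $0<c\le\frac12$, so that

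$$Q(x,dy)=S(x,dy)-\sigma(x)\xi_1(dy)$$

is a nonnegative kernel. It is self-adjoint, with spectrum in $[-\frac12,1]$. Define

$$g_n=Q^n1,\qquad v_n=\Pi(g_n)=\int z^n\mu(dz),\qquad F_n=v_n-v_{n+1},\qquad p=F_0=\Pi(\sigma),$$

where $\mu$ is the spectral measure of the function 1 for $Q$. Since $(I-Q)1=\sigma$, we have $F_n=p\,\xi_1(g_n)$.

If $Qf=f$, then $Sf=f$ and $\xi_1(f)=0$, so $f=0$. Hence $\mu\{1\}=0$. However, 1 is in the support of $\mu$. Otherwise $|Q^nf|\le g_n\sup|f|$ would give $\|Q\|<1$, and the rank-one perturbation $S$ would have a spectral gap. In particular $F_n=o(v_n)$.

For nonincreasing sequences, put

$$\Gamma_n(v,w)=\sum_{i<n}(v_i-v_{i+1})(w_{n-i}-w_n),\qquad\Gamma_n=\Gamma_n(v,v).$$

If $T$ and $T'$ are independent with $\Pr\{T\ge n\}=\Pr\{T'\ge n\}=v_n$, then $\Gamma_n=\Pr\{T<n,\,T'<n,\,T+T'\ge n\}$.

**Lemma 2.** Let $\Delta_n(x)=\|S^n(x,\cdot)-\xi_n\|$. For all $n\ge1$,

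$$\|(1-v_n)\xi_n-(1-g_n)\Pi\|\le\Gamma_n/p,\qquad\Pi(\Delta_n)\le v_n+\Gamma_n/p,\qquad\Delta_n\le p^{-1}\sum_{j=1}^ng_jF_{n-j}.$$

*Proof of Lemma 2.* Let $t_0=1$ and $t_j=\xi_j(\sigma)$. This sequence is nonincreasing, because $S$ is a positive semidefinite contraction. The last-exit decomposition is $\xi_{n+1}=\sum_{j=0}^nt_j\,\xi_1Q^{n-j}$. Therefore $\xi_{n+1}-\xi_n\le\xi_1Q^n$, and so $\|\xi_{n+1}-\xi_n\|\le F_n/p$.

The first-entrance decomposition is

$$S^n(x,\cdot)=Q^n(x,\cdot)+\sum_{i<n}\{g_i(x)-g_{i+1}(x)\}\,\xi_{n-i}. \tag{14}$$

It follows that

$$\|S^n(x,\cdot)-Q^n(x,\cdot)-\{1-g_n(x)\}\xi_n\|\le p^{-1}\sum_{i<n}\{g_i(x)-g_{i+1}(x)\}(v_{n-i}-v_n).$$

Integration against $\Pi$, using $\Pi Q^n=g_n\Pi$, gives the first two bounds. Summation by parts gives the third, and completes the proof of Lemma 2.

**Lemma 3.** Let $w$ be the moment sequence of a finite measure $\mu'$ on $[0,1)$, and let $F*F$ denote convolution. For each $\theta<1$,

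$$\Gamma_n(v,w)=o(v_n)+o(w_{\theta n}),\qquad\Gamma_n=o(v_{\theta n}),\qquad(F*F)_n=O(v_{\theta n}/n).$$

If $v$ satisfies (R2), then $\Gamma_n=o(v_n)$ and $(F*F)_n=O(n^{b-1}v_n)$.

*Proof of Lemma 3.* The negative part of the spectrum contributes $O(2^{-n})$ to $F_n$, which is dominated by the rest. We may therefore suppose that $\mu$ lives on $[0,1)$. Write $t=1-z$, $t'=1-z'$ and $M(t)=\mu[1-t,1)$.

Then $\Gamma_n(v,w)$ is the integral against $\mu\times\mu'$ of a symmetric function of $(z,z')$. For $t\le t'$ this function is at most

$$\sum_{i<n}tz^iz'^{\,n-i}\le z^n\min\{nt,\ t/(t'-t)\}.$$

Fix $1<c<1/\theta$. Pairs with $t'>ct$ contribute at most $C\iint z^n\min(1,t/t')\,d\mu'\,d\mu$. This is $o(v_n)$, because the integral against $\mu'$ tends to zero with $t$. Similarly, pairs with $t>ct'$ contribute $o(w_n)$ plus exponentially small terms, and such terms are $o(v_n)$.

The remaining pairs contribute at most $\int nt'e^{-nt'/c}M(ct')\,d\mu'$. For small $t'$ we have $nt'e^{-nt'/c}\le Cz'^{\,\theta n}$, and $M(0+)=0$. This proves the first two estimates.

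Splitting at $t'=2t$ in the same way gives

$$\Gamma_n\le o(v_n)+2\int ntM(2t)z^n\,d\mu,\qquad(F*F)_n\le4\int t\{1+(n+1)tM(2t)\}z^n\,d\mu.$$

The second inequality gives the third estimate. Under (R2), the range $t>C'n^{b-1}$ contributes $o(v_n/n)$ to either integral if $C'$ is large. In the remaining range, $M(t)\le Cv_{1/t}\le Ct^{2b}$, so $ntM(2t)=O(n^{-b(1-2b)})$. This completes the proof of Lemma 3.

*Proof of Theorem 2.* Call a sequence *negligible* if it is $o(v_{\theta n})$ for all $\theta<1$. If $v$ satisfies (R2), we require instead that it be $o(v_n)$, and take $\theta=1$ in the corresponding estimates. By Lemmas 2 and 3, $\|\xi_n-(1+v_n-g_n)\Pi\|$ is negligible.

Let $Z_n=g_n+\sum_{j<m}P^j\Delta_n$, which is nonincreasing in $n$. The last-exit decomposition gives $\xi_l(g_j)\le lF_j/p$. For large $i$, $\xi_1P^i$ dominates a positive multiple of $\xi_1$, so each $\xi_lP^j$ is dominated by a multiple of some $\xi_{l'}$. Lemma 2 now gives

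$$\xi_l(Z_n)\le C_l(F*F)_n.$$

Along $n_i=\lceil\theta^{-i}\rceil$, Lemma 3 shows that $\sum_iZ_{n_i}/v_{\theta n_i}$ is $\xi_l$-integrable. Under (R2), use instead $n_i=\min\{n:v_n\le2^{-i}\}$, which is at least a constant multiple of $i^{1/b}$. Then $\sum_iZ_{n_i}/v_{n_i}$ is integrable, because $b<1/2$.

By monotonicity, $Z_n(x)$ is negligible for $\xi_l$-almost every $x$, for every $l$, and hence for $\Pi$-almost every $x$. Egorov's theorem gives sets $E_k$ on which this holds uniformly.

Consequently, for $mn\le N<m(n+1)$ and uniformly in $x\in E_k$,

$$\|P^N(x,\cdot)-(1+v_n-g_n)\Pi\|\quad\text{and}\quad\sup_{E_k}g_n\quad\text{are negligible}. \tag{15}$$

Up to negligible terms we therefore have $P^N(x,A)=\Pi(A)(1+v_n)$ for $A\subset E_k$, and

$$d_N(x)=\int(v_n-g_n)_+\,d\Pi=v_n.$$

The last equality holds because $\Pi(E_k)\to1$. Again up to negligible terms,

$$2\Pi(E_k)^2v_n\le2\epsilon_N\le\beta_N\le\Pi(\Delta_n)+\|\xi_n-\Pi\|\le2v_n.$$

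The second inequality here is the usual comparison of mixing coefficients. Letting $k\to\infty$ shows that $\epsilon_N-v_n$ and $\beta_N-2v_n$ are negligible.

We next express the errors in terms of $\epsilon$. Put $w_j=\xi_{j+1}(D)/\Pi(D)-1$. This is a moment sequence, and $w_j\le\epsilon_{mj}/\Pi(D)^2$. Integrate (14) at time $n+1$ against $\Pi$, and evaluate on $D$. The result is

$$v_{n+1}=F_{n+1}/p+\sum_{i\le n}F_iw_{n-i}\le o(v_n)+w_n+\Gamma_n(v,w).$$

By Lemma 3, $v_n=O(\epsilon_{m\theta n})$ for every $\theta<1$, and we already know that $\epsilon_{mn}=O(v_{\theta n})$. So $v$ satisfies (R2) if and only if $\epsilon$ does. Negligibility can now be read as $o(\epsilon_{\theta N})$, whichever set $D$ was used. This proves (12) and the first part of (13).

For the second part, keep the sets $E_k$ but repeat the splitting with $D\subset B$. Let $\tau$ be the time at which the stationary chain first hits $B$. Since $Q\ge1_{D^c}S$, $\tau$ is stochastically smaller than $mT$. This gives the upper bound $h_N(B)\le v_n$.

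For the lower bound, apply (12) in the identity $\Pi(B)=\mathbb E\{P^{N-\tau}(X_\tau,B);\tau\le N\}$. We obtain

$$h_N(B)\ge\epsilon_N\{1-h_N(B)\}-\mathbb E\{e_{N-\tau};\tau\le N\},$$

where $e_j\ge0$ is bounded and is $o(v_{\theta j/m})$. For any $\delta>0$ there is a $j_0$ such that the expectation is at most

$$\delta\Pr\{T+T'\ge\theta N/m\}+C\Pr\{N-j_0<\tau\le N\}.$$

The first probability is $O(v_{\theta^2N/m})$ by Lemma 3. By stationarity, $\Pr\{\tau=i\}$ is nonincreasing in $i$. It is therefore at most $h_{i-l}(B)/l$ for each $l$, so the second probability is $o(v_n)$. This proves (13).

It remains to transfer regularity. Let $a_n$ be $d_n(x)$ or $h_n(B)$. We have shown that $a_n=O(\epsilon_{n/2})$, and that $\epsilon_n\le a_n+o(\epsilon_{n/2})$. If $a_n=O(y_n)$ for a sequence $y$ satisfying (R1), induction in the second relation gives $\epsilon_n=O(y_n)$. Taking $y_n=a_n$ or $y_n=n^{-2b}$ shows that $\epsilon$ is regular when $a$ is. The case (R2) has been treated, and under (R1) we have $\epsilon_{\theta n}=O(\epsilon_n)$. This completes the proof of Theorem 2.

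Some regularity is needed for $\theta=1$. Take a birth-and-death chain on $\{-j,\dots,j\}$ that is symmetric about zero and has holding probabilities above $1/2$. Its second eigenvalue is simple, and the eigenfunction is odd and strictly monotone. Hence $P^n(1,-1)<\Pi(\{-1\})$ for some $n\ge j$. Attach the states $\pm(j+1)$ with holding probability above $1-1/j$, and with masses and jump probabilities so small that the inequalities already obtained keep a positive margin. Continuing in this way gives a chain on $\mathbb Z$ with $\rho=1$ for which $P^n(1,-1)<\Pi(\{-1\})$ infinitely often.

First-order expansions like (12) are known in renewal theory under assumptions on the tail of a return time; see Grübel (1983), Sarig (2002) and Gouëzel (2004). The monotonicity behind Lemma 2 was used by Baxendale (2005) and Jerison (2019) to bound geometric rates. Theorem 2 needs no information about return times, because reversibility makes their tail a moment sequence.

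The usual tools for subgeometric samplers give bounds rather than equivalents. Drift conditions give upper bounds (Tuominen and Tweedie, 1994) and, for processes in continuous time, lower bounds (Brešar and Mijatović, 2024). Weak Poincaré inequalities bound $\sup_A\operatorname{Var}_\Pi(P^n1_A)$, which equals $\epsilon_{2n}$. Andrieu et al. (2022, Remark 12) pass from this to total variation by taking a square root. Theorem 2 shows that the square root is asymptotically unnecessary for reversible chains without a gap.

## 4. Runs of rejections

Return to (1) on a general state space, and put $a=1-\lambda$. Suppose that $\Pi\{a<t\}>0$ for every $t>0$, so that $\rho=1$ (Roberts and Tweedie, 1996). Define

$$\kappa(A)=\sup_x\int_A\frac{K(x,dy)}{a(y)},\qquad\kappa(t)=\kappa(\{a<t\}).$$

Thus $\kappa(A)$ bounds the expected holding time that a single step can incur by entering $A$. We assume the following.

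**(S1)** There is a set $\mathcal C$ with $\kappa(\mathcal C^c)\le1/8$ such that, for all $f\in L^2(\Pi)$,
$$\inf_c\int_{\mathcal C}(f-c)^2d\Pi\le C\langle f,(I-P)f\rangle.$$

**(S2)** Either (i) $u_n=O(u_{2n})$ and $\kappa(t)\to0$ as $t\to0$, or (ii) $u_n\ge\exp(-Cn^b)$ and $\kappa(t)=O(t^{2b})$ for some $0<b<1/2$.

**Theorem 3.** Under (S1) and (S2), $\epsilon_n\sim u_n$, and (12) and (13) hold with $\theta=1$. In particular, for $\Pi$-almost every $x$,

$$\|P^n(x,\cdot)-\Pi\|\sim\int\lambda(y)^n\,\Pi(dy).$$

*Proof of Theorem 3.* By reversibility $\Pi(A)\le\kappa(A)$, so $u_n$ is regular and $\Pi(\mathcal C)>0$. Choose $B\subset\mathcal C\cap E_k$, of positive probability, on which $a$ is bounded below. By Theorem 2 it suffices to show that $h_n(B)\sim u_n$. Clearly $h_n(B)\ge\int_{B^c}\lambda^nd\Pi\sim u_n$.

Let $L=\log(1/u_n)$, which is $o(\sqrt n)$, and let $N_j$ count the times $i\le j$ with $X_i\in\mathcal C$. If $f$ vanishes on $B$, then (S1) gives $\int_{\mathcal C}f^2d\Pi\le C\langle f,(I-P)f\rangle$. Hence $W=1_{B^c}\exp(c1_{\mathcal C}/2)$ satisfies $\langle f,WPWf\rangle\le\|f\|_2^2$ for some $c>0$. The kernel $WPW$ is symmetric and nonnegative, so its norm is at most 1. Thus

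$$\mathbb E\{e^{cN_n};X_0,\dots,X_n\notin B\}=\langle W,(WPW)^nW\rangle\le e^c.$$

Paths that avoid $B$ and have $N_n>2L/c$ therefore have probability $O(u_n^2)$. With $\zeta=n^{-1/2}$ it follows that

$$h_n(B)\le\{1+o(1)\}\,\mathbb E(1-\zeta)^{N_n}+O(u_n^2). \tag{16}$$

Put $t_n=4L/n$. In case (i), fix $0<\eta\le\frac12$. In case (ii), $L\kappa(2t_n)\to0$, so we can choose $\eta=\eta_n$ with $\eta L\to0$ and $\kappa(2t_n)/\eta\to0$. For $0<t\le t_n$, let $\omega=(1-\eta)t$ and

$$q_j(y)=\mathbb E_y\{(1-\zeta)^{N_j};\ a(X_i)\ge t\text{ for all }i\le j\},\qquad G=\sum_{j\ge0}(1-\omega)^{-j-1}q_j.$$

Then $G$ is the minimal nonnegative solution of $(1-\omega)G=q_0(1+PG)$. We claim that, for large $n$,

$$G\le\frac4\zeta+J,\qquad J=\frac{4\cdot1_{\{a\ge t\}\setminus\mathcal C}}{a-\omega}. \tag{17}$$

To see this, note that $\omega\le\zeta/4$ and $KJ\le4\{\kappa(2t)/\eta+2\kappa(\mathcal C^c)\}\le2$. On $\{a\ge t\}\setminus\mathcal C$, the right side of (17) is a supersolution because $(a-\omega)J=4\ge3+4\omega/\zeta$. On $\mathcal C$ it is a supersolution because $4(\zeta-\omega)/\zeta\ge3$. This proves (17).

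If $a(z)=t$, then $K(z,\cdot)$ has total mass $t$, and (17) gives

$$KG(z)\le4\{t/\zeta+\kappa(2t)/\eta+2\kappa(\sqrt t)+2\sqrt t\}=o(1), \tag{18}$$

uniformly in $t\le t_n$.

We now estimate the expectation in (16). Since $q_j$ decreases in $j$, (17) with $t=t_n$ and $\eta=\frac12$ gives $q_n\{(1-\omega)^{-n-1}-1\}\le\omega G\le5$. Paths on which $a\ge t_n$ throughout therefore contribute $O(u_n^2)$.

On any other path, select a sojourn at a state $z$ where $a$ is smallest, and put $t=a(z)$. Suppose that $i$ steps precede the sojourn and $j$ steps follow it. By reversibility, these paths contribute at most

$$\int_{a<t_n}\sum_{i+j\le n}b_i(z)\lambda(z)^{n-i-j}b_j(z)\,\Pi(dz),\qquad b_0=1,\quad b_j=Kq_{j-1}.$$

As $\lambda(z)\le1-\omega$, the integrand is at most $(1-\omega)^n\{1+KG(z)\}^2$. By (18), and because $nt_n^2\to0$, this is at most $\{1+o(1)\}\lambda(z)^{(1-\eta)n}$.

In case (ii), $\lambda(z)^{-\eta n}\to1$ uniformly on $\{a<t_n\}$, so the integral is at most $\{1+o(1)\}u_n$. In case (i), Hölder's inequality gives $\int\lambda^{(1-\eta)n}d\Pi\le C^{2\eta}u_n$, and we let $\eta\to0$. This completes the proof of Theorem 3.

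## 5. Two examples

**A continuously varying exponent.** Let $\Pi$ be uniform on $[-1,1]$, and let $0<\gamma\le1$. Take the proposal density

$$q(x,y)=\tfrac14+\tfrac1{40}\{(1+\gamma/2)(x^2+y^2)+\gamma(y-x)\},\qquad|y|\le1,$$

with the remaining mass outside the interval, where it is rejected. Direct integration gives

$$\lambda(x)=r-x^2/20,\qquad r=\tfrac12-(1-\gamma)/60,$$

and (4) returns the parameter $\gamma$. For $\phi\in L_0^2$ and $\Phi(x)=\int_x^1\phi$,

$$\langle\phi,K\phi\rangle=\frac\gamma{40}\int\Phi^2,\qquad\langle\phi,(r-P)\phi\rangle=\frac1{40}\left(\int x^2\Phi'^2-\gamma\int\Phi^2\right).$$

If $\gamma<1/4$, Hardy's inequality shows that the chain is subcritical and in case (b). The error is then of order $r^nn^{-1-\sqrt{1/4-\gamma}}$, whereas Laplace's method suggests $r^nn^{-1/2}$. Every exponent strictly between 1 and $3/2$ occurs. If $\gamma>1/4$, there are infinitely many eigenvalues above $r$.

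**The pseudo-marginal sampler.** Consider a geometrically ergodic Metropolis-Hastings chain with a nondegenerate target $\pi$, proposal $q$ and ratio $\varrho$. Suppose that the target density at $x$ is observed only after multiplication by a positive weight of mean one, with law $G_x$. The pseudo-marginal chain has

$$\Pi(dx,dw)=\pi(dx)\,wG_x(dw),\qquad K\{(x,w),d(y,w')\}=q(x,dy)G_y(dw')\min\{1,\varrho(x,y)w'/w\}.$$

It is reversible and ergodic (Andrieu and Roberts, 2009). Assume that $\bar H(t)=\sup_x\int_{w>t}wG_x(dw)$ tends to zero as $t\to\infty$.

The original chain has a spectral gap. After deleting a null set, its acceptance probability is bounded below (Roberts and Tweedie, 1996). Since

$$\min(1,\varrho w'/w)\ge\min(1,\varrho)\min(1,w')\min(1,1/w),$$

we have $a(x,w)\ge c_0\min(1,1/w)$ for some $c_0>0$. Therefore, for $M\ge1$ and $t\le c_0$,

$$\kappa(\{w>M\})\le\bar H(M)/c_0,\qquad\kappa(t)\le\bar H(c_0/t)/c_0.$$

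To check (S1), take $\mathcal C=\{w\le M\}$ with $M$ large. Let $f_1(x)$ and $f_2(x)$ be the mean and variance of $f(x,\cdot)$ under $wG_x(dw)$, conditioned on $w\le M$. Using $\min(w,\varrho w')\ge\min(1,\varrho)ww'/M$ for $w,w'\le M$, we obtain

$$\langle f,(I-P)f\rangle\ge\frac1{8M}\int\pi(dx)q(x,dy)\min(1,\varrho)\left[\{f_1(x)-f_1(y)\}^2+f_2(x)+f_2(y)\right].$$

By the two properties of the original chain just noted, this is at least a constant multiple of $\operatorname{Var}_\pi f_1+\pi(f_2)$. That quantity dominates the left side of (S1).

As $w\to\infty$, $wa(x,w)$ increases to

$$c(x)=\int q(x,dy)\varrho(x,y),$$

which is bounded below and finite almost everywhere.

Suppose that $G_x=G$ does not depend on $x$, and that $\bar H$ is regularly varying with index $-\alpha\le0$. Karamata's Abelian theorem gives, for almost every $x$,

$$\int\{1-a(x,w)\}^n\,wG(dw)\sim\Gamma(1+\alpha)c(x)^{-\alpha}\bar H(n).$$

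The lower bound on $a$ justifies integration over $x$, so case (i) of (S2) holds. By Theorem 3, from almost every starting point,

$$\|P^n\{(x,w),\cdot\}-\Pi\|\sim\Gamma(1+\alpha)\,\bar H(n)\int c(y)^{-\alpha}\,\pi(dy). \tag{19}$$

The spectral gap of the original chain does not appear in (19).

Suppose instead that the weights are lognormal, with positive variances bounded uniformly in $x$. Then $\bar H$ decays faster than any power, and $a\le c(x)/w$ gives $u_n\ge\exp(-C\log^2n)$. Case (ii) of (S2) holds, and the distance to stationarity is again asymptotic to $u_n$. For such samplers, Andrieu and Vihola (2015) and Andrieu et al. (2022) obtained upper bounds on the rate.

These results have two consequences for diagnostics. In case (b) of Theorem 1, the coefficient $a_2$ in (2) vanishes when $\lambda_2=\rho$, so the fitted model needs the extra factor $\ell_n$. For a reversible chain with no gap and a regular rate, a single event suffices. For any fixed $A\subset E_k$ of positive probability and almost every $x$,

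$$\frac{P^n(x,A)}{\Pi(A)}-1\ \sim\ \frac{\operatorname{Cov}_\Pi\{1_A(X_0),1_A(X_n)\}}{\Pi(A)^2}\ \sim\ \|P^n(x,\cdot)-\Pi\|.$$

Under the conditions of Theorem 3, all three are also asymptotic to the long-run proportion of iterations that begin $n$ consecutive rejections. These statements are asymptotic, and they do not say how large $n$ must be for a given chain.
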